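# A Turán Staircase for the Reliability of Generative Communication on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generative communication, the receiver draws its output from the conditional law of the source given the message. Existing rate formulas for this setting control the distortion only on average. We determine the rate needed when a whole generated block must meet a geodesic distortion target with probability at least $1-\epsilon$, for memoryless sources with a density on a closed Riemannian manifold and without common randomness. For fixed-length codes the answer is a staircase $R_{\lceil 1/\epsilon\rceil}$, where $R_k$ is a single-letter expression in $k$ conditionally independent copies of the source. Jumps can occur only at $\epsilon=1/2,1/3,\ldots$, and the converse rests on Turán's theorem.

We then require every symbol to be generated within a radius $r$ smaller than the diameter of the manifold. If $R(r)$ is the high-reliability rate of Wu et al., the infimum of $R_k/R(r)$ over sources is exactly $\min\{1,\log k/\log\chi_r\}$, where $\chi_r$ is a geometric constant. In dimension $d\ge2$, the reciprocal $1/\chi_r$ tends, as $r\to0$, to the normalized measure of a $30^\circ$ cap in $\mathbb S^{d-1}$. Thus the strong converse fails on every closed manifold of dimension at least two, for small radii and suitable smooth sources. For uniform sources, it holds on spheres but fails on the hexagonal torus at radii close to the diameter.

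## I. Introduction

A generative receiver uses the transmitted message to select a distribution and then samples from it. In the ideal case this distribution is the posterior of the source given the message. The output is then perfectly realistic, but it is random, and one draw may be close to the source while another is not.

A user sees one draw. The basic reliability question is therefore **how many bits are needed for a generated block to be faithful to the source with a prescribed probability**.

Rate-distortion-perception theory [2], [3] answers the corresponding question for expected distortion. When only the marginal law of the output sequence is prescribed and there is no common randomness, the optimal rate was found by Saldi, Linder and Yüksel [4]. Salehkalaibar, Chen, Khisti and Yu [5] found the rate when the conditional law given the message is prescribed. They showed that the two rates agree for squared error, and noted that their relation is unclear for other distortions.

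The closest earlier work is that of Wu, Chen, Tao, He, Yang and Zhang [1], who placed the conditional problem on Riemannian manifolds and raised the issue of generation reliability. Their generative rate-distortion-perception (GRDP) function $R(r,\delta)$ is the least rate at which the expected fraction of symbols at geodesic distance $r$ or more from the source is at most $\delta$. They bounded the limit $R(r)=\lim_{\delta\downarrow0}R(r,\delta)$ and determined it for uniform sources on homogeneous manifolds. Their criterion does not specify the probability that a whole block is faithful. Determining that probability presents two difficulties.

First, the classical answer does not carry over. For an unconstrained decoder and a memoryless source, the *strong converse* holds: the fixed-length rate is the same for every failure probability $\epsilon\in(0,1)$ [6]. With variable-length codes this rate is multiplied by $1-\epsilon$ [7]. A posterior sampler has another option. Its message can describe $k$ equally likely clouds of sequences, each too spread out to meet the distortion target, while distinct clouds are close to one another. Generation then fails only if the sampler selects the cloud containing the source, which has probability $1/k$. One must show that nothing is gained between these probabilities.

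Second, the geometry of the source space limits which arrangements of clouds exist. One must determine how much rate they can save, and at what reliability the savings end.

The contributions of this paper are as follows.

- **The rate at every failure probability.** Theorem 1 covers all sources with a density and all bounded nondecreasing functions of the geodesic distance that tend to zero at zero. The fixed-length rate is $\mathsf R_{\lceil1/\epsilon\rceil}(D)$, where $\mathsf R_2$ is the expression of [4] and $\mathsf R_\infty$ is that of [1], [5]. The variable-length rate is the convex envelope of this staircase. Staircases are familiar for mixed, nonergodic sources [8], but here the source is i.i.d.

- **The largest possible saving.** When every symbol must lie within radius $r<\operatorname{diam}\mathcal M$, Theorem 2 gives the exact worst-case ratio of the fixed-length rate to $R(r)$. In particular, $R(r)$ is the correct rate for all sources if and only if $\lceil1/\epsilon\rceil\ge\chi_r$. A single smooth source exhibits every step up to that level.

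- **The role of dimension and curvature.** For $d\ge2$ and an explicit range of radii, Theorem 3 bounds $\chi_r$ by sectional curvature, with equality in constant curvature. For small radii, the rate can keep increasing until $\epsilon$ is of order $2^{-d}/\sqrt d$. Section IV shows that steps also occur for uniform sources on some flat tori.

The proofs use several known tools. Achievability uses soft covering and the likelihood encoder [9], [10]. The converse combines Turán's theorem and supersaturation [11], [12] with the change-of-measure method of Gu and Effros, as developed in [13], [14]. Theorem 2 uses the duality for Körner's graph entropy [15] and a decomposition familiar from Hilton's cross-intersection theorem [16], [17].

Section II defines the problem, Section III states the main results, Section IV treats homogeneous manifolds, and Section V concludes. The longer proofs are in the appendices.

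## II. Problem Statement

### A. Geometric Source Model

Let $(\mathcal M,g)$ be a closed (compact, connected, without boundary) smooth Riemannian manifold of dimension $d$. Write $d_g$ for its distance, $V_g$ for its volume, and $B_r(c)$ for its closed balls. A *source* is an i.i.d. sequence with marginal $P\ll V_g$. Logarithms are to base 2, and $h$ is the binary entropy function.

The distortion is
$$
\Delta(x,y)=\phi(d_g(x,y)),\qquad \Delta_n(x^n,y^n)=\frac1n\sum_{t=1}^n\Delta(x_t,y_t),
$$
where $\phi:[0,\infty)\to[0,1]$ is nondecreasing and $\phi(0+)=0$. This includes normalized powers of $d_g$. We allow every distortion level $D>0$, and also $D=0$ when $\phi$ vanishes near the origin.

The *radius criterion* is the case $\phi=\mathbf 1_{[r,\infty)}$ and $D=0$. Under it, a block fails exactly when $\max_t d_g(x_t,y_t)\ge r$.

Every geodesic sphere $\{y:d_g(x,y)=s\}$ is $V_g$-null, since it lies in the image of a Euclidean sphere under $\exp_x$. For finite signed measures we write $\langle Q,Q'\rangle=\iint\Delta\,dQ\,dQ'$.

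### B. Generative Communications Model and Problem Definition

A code of length $n$ is a stochastic encoder $P_{E|X^n}$ whose message $E$ belongs to a binary prefix code and has length $\ell(E)$. As in [1], the generator preserves the conditional distribution:
$$
X^n-E-\hat X^n,\qquad P_{\hat X^n|E}=P_{X^n|E}.
$$
The failure probability of the code is $\epsilon_n=\Pr\{\Delta_n(X^n,\hat X^n)>D\}$.

**Definition 1.** For $0\le\epsilon<1$, the fixed-length rate $\mathsf R_{\rm B}(D,\epsilon)$ is the infimum of all $R$ for which some sequence of codes satisfies
$$
\limsup_{n\to\infty}\frac1n\max_e\ell(e)\le R,\qquad \limsup_{n\to\infty}\epsilon_n\le\epsilon .
$$
The variable-length rate $\mathsf R_{\rm V}(D,\epsilon)$ is defined with $\mathbb E\,\ell(E)$ in place of the maximum length.

The corresponding informational functions are as follows.

**Definition 2.** For an integer $k\ge1$, let
$$
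\mathsf R_k(D)=\inf\ \frac1k\sum_{i=1}^k I(X_i;U),
$$
where the infimum is over all $(U,X_1,\ldots,X_k)$ such that

1. each $X_i$ has law $P$;
2. $X_1,\ldots,X_k$ are conditionally independent given $U$;
3. $\mathbb E\,\Delta(X_i,X_j)\le D$ for all $i\ne j$.

Let $\mathsf R_\infty(D)$ be the infimum for $k=2$ under the additional constraint $P_{X_1|U}=P_{X_2|U}$.

Under the radius criterion we write $R_{\rm B}(r,\epsilon)$ and $R_k(r)$ for these quantities. When $\phi=\mathbf 1_{[r,\infty)}$, the function $\mathsf R_\infty(\delta)$ is the GRDP function $R(r,\delta)$ of [1]. It is right-continuous by Lemma 1 in Appendix A, so $R_\infty(r)=R(r)$.

## III. Main Results

We first state the coding theorem, and then determine how the geometry controls the staircase.

**Theorem 1 (Staircase).** *For $0<\epsilon<1$,*
$$
\mathsf R_{\rm B}(D,\epsilon)=\mathsf R_{\lceil1/\epsilon\rceil}(D),\tag{1}
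$$
$$
\mathsf R_{\rm V}(D,\epsilon)=\inf\Big\{\sum_{k\ge1}w_k\mathsf R_k(D):\ \sum_{k\ge1}\frac{w_k}{k}\le\epsilon\Big\},\tag{2}
$$
*where $w$ ranges over finitely supported probability vectors. Moreover, $\mathsf R_{\rm B}(D,0)=\mathsf R_\infty(D)$.*

*Proof.* See Appendix A. For achievability, each posterior is made close to an equal mixture of $k$ product measures. For the converse, suppose that two posterior samples are far apart with probability less than $1/(k-1)$. Turán's theorem then shows that $k$ samples are pairwise close with probability bounded away from zero. Conditioning on that event costs $O(1)$ bits and leads to Definition 2. ∎

At a fixed rate, the theorem takes the following form. It also gives the value of drawing several samples.

**Corollary 1.** *Suppose $\mathsf R_k(D)<R<\mathsf R_{k+1}(D)$, and let the receiver draw a fixed number $L\ge1$ of independent posterior samples. Over codes with at most $nR$ bits, the least probability that all $L$ samples fail converges to $k^{-L}$.*

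The proof is at the end of Appendix A. The next proposition gives general conditions under which the staircase ends.

**Proposition 1.**

*(a) $\mathsf R_k(D)\uparrow\mathsf R_\infty(D)$ as $k\to\infty$.*

*(b) Let $D>0$, and let $-\lambda$ be the right derivative of $\mathsf R_\infty$ at $D$. Then $\mathsf R_k(D)=\mathsf R_\infty(D)$ for $k\ge\max\{2,1+\lambda\ln2\}$.*

*(c) If $\langle\sigma,\sigma\rangle\le0$ for all signed measures $\sigma$ of total mass zero, then $\mathsf R_2(D)=\mathsf R_\infty(D)$, and the strong converse holds.*

*Proof.* See Appendix B. ∎

The condition in (c) holds for squared Euclidean distance, for example the squared chordal distance on a sphere. The radius criterion behaves differently. To describe it we use the quantity
$$
\beta_r(\mu)=\sup\{\mu(A):A\text{ Borel},\ \operatorname{diam}A\le r\}
$$
from the lower bound of [1].

**Definition 3.** For $0<r<\operatorname{diam}\mathcal M$, let
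$$
\chi_r=\sup\Big\{\frac1{\beta_r(\mu)}:\ \mu\ll V_g\text{ is a probability measure on some ball }B_r(c)\Big\}.
$$

Thus $\chi_r$ measures how many sets of diameter $r$ are needed, fractionally, to cover a ball of radius $r$. It is finite by compactness. It is at least 2, since $\mu$ can be split equally between small neighborhoods of two points whose distance lies in $(r,2r)$.

**Theorem 2 (Height of the Staircase).** *Let $0<r<\operatorname{diam}\mathcal M$ and put*
$$
s_k=\min\Big\{1,\frac{\log k}{\log\chi_r}\Big\}.
$$

*(a) Every source satisfies $s_kR(r)\le R_k(r)\le R(r)$ for all $k\ge2$.*

*(b) For every $\eta>0$, some source with a smooth positive density has $R(r)>0$ and $R_k(r)\le(s_k+\eta)R(r)$ for all $k\ge2$. For small $\eta$, this source satisfies*
$$
0<R_2(r)<R_3(r)<\cdots<R_{\lceil\chi_r\rceil}(r)=R(r).
$$

*Consequently, for $0<\epsilon<1$,*
$$
\inf_{P:\,R(r)>0}\frac{R_{\rm B}(r,\epsilon)}{R(r)}=\min\Big\{1,\frac{\log\lceil1/\epsilon\rceil}{\log\chi_r}\Big\}.\tag{3}
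$$

*Proof.* See Appendix C. Part (a) takes an optimal dual weight for $R(r)$ and shows that its $s_k$-th power is a dual weight for $R_k(r)$. Part (b) uses a source with a heavy center surrounded by a light, widely spread component. ∎

**Remark 1.** The saving can also be large in absolute terms. For every $\eta>0$, the construction in Appendix C gives a smooth positive source with
$$
R_{\rm B}(r,1/2)\le1+\eta,\qquad R(r)\ge\tfrac12\log\chi_r-\eta .
$$
By right-continuity in $D$, the strict inequalities in Theorem 2(b) also persist if a sufficiently small fraction of the symbols may exceed the radius.

It remains to evaluate $\chi_r$. For $d\ge2$, let
$$
\sigma_d(\theta)=\frac{\int_0^\theta\sin^{d-2}t\,dt}{\int_0^\pi\sin^{d-2}t\,dt}
$$
be the normalized measure of a cap of angular radius $\theta$ in $\mathbb S^{d-1}$. For $\kappa r^2\le\pi^2/4$, let $2\theta_\kappa(r)$ be the angle of an equilateral triangle of side $r$ in the model plane of curvature $\kappa$. Explicitly,
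$$
\sin\theta_\kappa(r)=\frac1{2\cos(\sqrt\kappa\,r/2)},
$$
with the cosine read as $\cosh(\sqrt{-\kappa}\,r/2)$ when $\kappa<0$.

**Theorem 3 (Dimension and Curvature).** *Let $d\ge2$, $0<r<\operatorname{diam}\mathcal M$ and $\kappa r^2\le\pi^2/4$.*

*(a) If all sectional curvatures are at least $\kappa$, then $\chi_r\le1/\sigma_d(\theta_\kappa(r))$.*

*(b) Suppose that the injectivity radius at some point $c$ exceeds $3r/2$, and that the sectional curvatures on $B_{3r/2}(c)$ are at most $\kappa$. Then $\chi_r\ge1/\sigma_d(\theta_\kappa(r))$.*

*In particular, on every closed manifold of dimension $d\ge2$,*
$$
\lim_{r\downarrow0}\chi_r=\frac1{\sigma_d(\pi/6)}.\tag{4}
$$

*Proof.* See Appendix D. ∎

**Remark 2 (Small-radius behavior).** The limit in (4) is $6$ for $d=2$ and $8+4\sqrt3\approx14.9$ for $d=3$. Its logarithm is $d+\frac12\log d+O(1)$. For large $d$ and small $r$, formula (3) therefore says that accepting failure probability $1/2$ can divide the rate by about $d$. For the sources in Theorem 2(b), each halving of the failure probability then costs about $R(r)/d$ further bits per symbol, until $R(r)$ is reached.

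**Corollary 2.** *On every closed manifold of dimension at least two, and for every sufficiently small $r$, the strong converse fails for some source with a smooth positive density. On a closed surface, $R_{\rm B}(r,1/6)=R(r)$ holds for all sources and all $r<\operatorname{diam}\mathcal M$ if and only if the Gaussian curvature is everywhere nonnegative.*

*Proof.* The limit in (4) exceeds 2, so the first claim follows from Theorem 2(b). By (3), the identity in the second claim holds for all sources exactly when $\chi_r\le6$. Nonnegative curvature gives this by Theorem 3(a) with $\kappa=0$. If the curvature is negative somewhere, Theorem 3(b) applies with some $\kappa<0$ and small $r$. Then $\theta_\kappa(r)<\pi/6$, so $\chi_r>6$. ∎

## IV. Special Case

We now evaluate the staircase for uniform sources under the radius criterion.

### A. Compact Homogeneous Riemannian Manifold

Call nonempty compact sets $A_1,\ldots,A_k$ *mutually close* if $d_g(x,y)\le r$ whenever $x\in A_i$, $y\in A_j$ and $i\ne j$. No condition is placed on the diameter of a single $A_i$.

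For any feasible choice in the definition of $R_k(r)$, the supports of the measures $P_{X_i|U}$ are almost surely mutually close. Indeed, the open set $\{d_g>r\}$ is null for the product of any two of them.

**Theorem 4.** *If $\mathcal M$ is homogeneous, $P$ is uniform and $k\ge2$, then*
$$
R_k(r)=-\log\beta_{r,k},\qquad \beta_{r,k}=\sup\Big(\prod_{i=1}^kP(A_i)\Big)^{1/k},
$$
*where the supremum is over mutually close sets.*

*Proof.* A probability measure $Q$ supported on $A$ satisfies $D_{\rm KL}(Q\|P)\ge-\log P(A)$. Applying this to each $P_{X_i|U}$ gives the lower bound.

For the upper bound we use Haar averaging, as in [1, Theorem 4]. Fix mutually close sets of positive measure and let $U$ be a Haar-distributed isometry. Given $U$, draw the $X_i$ independently from $P(\cdot\mid UA_i)$. The law of each $X_i$ is invariant, so it equals $P$, and $I(X_i;U)=-\log P(A_i)$. Since geodesic spheres are null, $d_g(X_i,X_j)<r$ almost surely for $i\ne j$. ∎

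### B. $d$-Dimensional Spherical Manifold

Let $\mathcal M=\mathbb S^d$ with $d\ge2$, let $0<r<\pi$, and write $v=\sigma_{d+1}$ for the cap measure. Take mutually close sets with $P(A_i)=v(a_i)>0$ for $i=1,2$.

The open $(\pi-r)$-neighborhood of $A_1$ is disjoint from $-A_2$. By the spherical isoperimetric inequality [20], this neighborhood has measure at least $v(\min\{\pi,a_1+\pi-r\})$. Since $1-v(a_2)=v(\pi-a_2)$, it follows that $a_1+a_2\le r$.

The function $v$ is the distribution function of a log-concave density, so it is log-concave. Hence $v(a_1)v(a_2)\le v(r/2)^2$, and Theorem 4 gives $R_2(r)\ge-\log v(r/2)$. The right side equals $R(r)$ by [1]. Therefore
$$
R_{\rm B}(r,\epsilon)=-\log\frac{\int_0^{r/2}\sin^{d-1}t\,dt}{\int_0^\pi\sin^{d-1}t\,dt}\qquad\text{for all }0\le\epsilon<1 .
$$
The spherical formula of [1] thus has a strong converse.

### C. Flat Torus

Homogeneity alone does not give a strong converse.

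**Proposition 2.** *Let $\mathcal M=\mathbb R^d/\Lambda$ carry the uniform source, and let $H$ be the set of points farthest from $0$. Suppose that $H$ lies in a finite subgroup $G$, and that $H\cup\{0\}$ contains a subgroup $G_0$ of order $q\ge2$. Then*
$$
\lim_{r\uparrow\operatorname{diam}\mathcal M}R_{\rm B}(r,\epsilon)=\log\lceil1/\epsilon\rceil\qquad\text{for }1/q\le\epsilon<1 .
$$

*Proof.* Let $2\le k\le q$ and $r<\operatorname{diam}\mathcal M$, and let $A_1,\ldots,A_k$ be mutually close. Distinct points of a coset $x+G_0$ are more than $r$ apart. So either at most one $A_i$ meets the coset, or all those that meet it do so in the same single point. In both cases
$$
\sum_i|A_i\cap(x+G_0)|\le q .
$$
Integrating over $x$ gives $\sum_iP(A_i)\le1$, and hence $\beta_{r,k}\le1/k$.

Conversely, choose $k$ disjoint compact subsets of $\mathcal M/G$, each of normalized measure at least $1/k-\eta$, and let $A_i$ be their preimages. For $i\ne j$, the compact set $A_i-A_j$ misses $G$, and so misses $H$. The sets are therefore mutually close for all $r$ sufficiently near the diameter. Let $\eta\downarrow0$ and apply Theorems 1 and 4. ∎

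For the hexagonal lattice, $H\cup\{0\}$ is a group of order 3. As $r$ approaches the diameter, the rate tends to $1$ bit at $\epsilon=1/2$ and to $\log3$ bits at $\epsilon=1/3$.

The lattice $E_8$ has minimum distance $\sqrt2$ and covering radius $1$. Its deep holes lie in $\frac12E_8$, and it is a lattice over $\mathbb Z[\mathrm i]$ [21]. The superlattice $(1+\mathrm i)^{-1}E_8$ has index 16 and minimum distance 1, so the proposition applies with $q=16$. The limiting staircase for $\mathbb R^8/E_8$ passes through $\log2,\log3,\ldots,\log16$.

## V. Conclusion

For memoryless sources with a density on a closed manifold, the fixed-length rate of generative communication depends on the block failure probability only through $\lceil1/\epsilon\rceil$. The resulting staircase connects the marginal and conditional formulations of perfect perception. Under the radius criterion, the constant $\chi_r$ determines both the largest number of steps and the largest relative saving, and at small radii it is governed by dimension and sectional curvature. At positive distortion levels, Proposition 1 bounds the number of steps by the slope of the rate function. We leave open whether a purely geometric bound holds there.

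## Appendix A: Proof of Theorem 1

We identify a feasible choice in Definition 2 with the random probability measures $Q_i=P_{X_i|U}$. They satisfy
$$
\mathbb EQ_i=P,\qquad I(X_i;U)=\mathbb ED_{\rm KL}(Q_i\|P),\qquad \mathbb E\Delta(X_i,X_j)=\mathbb E\langle Q_i,Q_j\rangle\quad(i\ne j).
$$
Conversely, any random measures with mean $P$ arise in this way, with $U=(Q_1,\ldots,Q_k)$.

**Lemma 1.** *(a) We have $0=\mathsf R_1\le\mathsf R_2\le\cdots\le\mathsf R_\infty<\infty$. Each function is convex and nonincreasing in $D$.*

*(b) Let $(Q_1^m,\ldots,Q_k^m)$, $m\ge1$, be random probability measures with $\mathbb EQ_i^m\to P$ weakly and $\limsup_m\mathbb E\langle Q_i^m,Q_j^m\rangle\le D$ for $i\ne j$. Then*
$$
\liminf_{m\to\infty}\frac1k\sum_i\mathbb ED_{\rm KL}(Q_i^m\|P)\ge\mathsf R_k(D).
$$
*If $k=2$ and $Q_1^m=Q_2^m$, the same holds with $\mathsf R_\infty(D)$. In particular, all these functions are right-continuous in $D$.*

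*Proof.* (a) Deleting the index with the largest mutual information gives $\mathsf R_k\le\mathsf R_{k+1}$. Conditionally i.i.d. copies give $\mathsf R_k\le\mathsf R_\infty$. Taking $U$ to be the cell of a sufficiently fine finite partition gives $\mathsf R_\infty<\infty$. Convexity follows by time sharing, and monotonicity in $D$ is immediate.

(b) We may assume that the lower limit is finite, and pass to a subsequence attaining it. The space $\mathcal P(\mathcal M)^k$ is compact in the weak topology. Along a further subsequence, the tuples therefore converge in law to some $(Q_1,\ldots,Q_k)$, and $\mathbb EQ_i=P$. A constraint $Q_1^m=Q_2^m$ passes to the limit.

Let $\Delta^-\le\Delta$ be obtained from the left-continuous version of $\phi$. It is lower semicontinuous. The functionals $D_{\rm KL}(Q\|P)$ and $\iint\Delta^-dQ\,dQ'$ are then nonnegative and weakly lower semicontinuous, so their expectations cannot increase in the limit.

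In particular, $Q_i\ll P\ll V_g$ almost surely. Since $\phi$ has countably many jumps and geodesic spheres are null, $\Delta^-=\Delta$ holds $V_g\otimes V_g$-almost everywhere. Thus $\mathbb E\langle Q_i,Q_j\rangle\le D$ for $i\ne j$, and the limit is feasible. ∎

**Step A: Achievability.**

Fix $k\ge2$ and $R>\mathsf R_k(D)$. If $D>0$, convexity implies continuity at $D$, so there is $D'\in(0,D)$ with $\mathsf R_k(D')<R$. If $D=0$, put $D'=0$. Choose a tuple that is feasible for $D'$ and has value below $R$. Permute its indices uniformly at random and include the permutation in $U$. After this change, $I(X_i;U)<R$ for every $i$.

Draw $N=2^{\lceil nR\rceil}$ codewords $U^n(e)$ independently from $P_U^{\otimes n}$. For a given codebook, define an auxiliary law $\Gamma$. Under $\Gamma$, the message $E$ and a label $J\in\{1,\ldots,k\}$ are independent and uniform, and
$$
\Gamma_{X^n|E=e,J=i}=\bigotimes_{t=1}^nP_{X_i|U=U_t(e)} .
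$$

The soft-covering lemma for general alphabets [9, Section VII] states that, when $I(X_i;U)<R$, the expected total variation distance between $N^{-1}\sum_e\Gamma_{X^n|E=e,J=i}$ and $P^{\otimes n}$ tends to zero. Averaging over $i$ shows that
$$
\vartheta_n:=d_{\rm TV}(\Gamma_{X^n},P^{\otimes n})
$$
tends to zero in mean.

Use $\Gamma_{E|X^n}$ as the encoder for the true source, and use the true posterior as the generator. The label $J$ is not transmitted. Then $d_{\rm TV}(P_{EX^n},\Gamma_{EX^n})=\vartheta_n$. By the triangle inequality,
$$
\sum_eP_E(e)\,d_{\rm TV}(P_{X^n|E=e},\Gamma_{X^n|E=e})\le\vartheta_n+d_{\rm TV}(P_E,\Gamma_E)\le2\vartheta_n .\tag{5}
$$
The true law of $(E,X^n,\hat X^n)$ is therefore within $3\vartheta_n$ of the law obtained by posterior sampling under $\Gamma$.

Posterior sampling under $\Gamma$ amounts to drawing a fresh uniform label $\hat J$ and sampling from the corresponding product measure. Condition on $J=i\ne j=\hat J$ and average over the codebook. The pairs $(X_t,\hat X_t)$ are then i.i.d. with the single-letter law of $(X_i,X_j)$. Their average distortion exceeds $D$ with vanishing probability if $D>0$, and with probability zero if $D=0$.

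The mean failure probability is thus at most $\Pr\{J=\hat J\}+o(1)=1/k+o(1)$, and some codebook does at least as well. This proves
$$
\mathsf R_{\rm B}(D,1/k)\le\mathsf R_k(D),
$$
and hence the upper bound in (1). For a tuple feasible for $\mathsf R_\infty$, equal labels also give vanishing failure probability. The same argument then gives $\mathsf R_{\rm B}(D,0)\le\mathsf R_\infty(D)$.

For the upper bound in (2), the encoder draws $k$ from $w$ independently of the source, sends it in a prefix of bounded length, and uses the $k$-th code. When $k=1$ it sends nothing further. The posterior given the whole message is that of the selected code, so the lengths and failure probabilities average according to $w$.

**Step B: From reliability to pairwise close samples.**

**Lemma 2.** *For $k\ge2$ and $\tau>0$, there is $c(k,\tau)>0$ with the following property, for every $n$. If a probability measure $Q$ on $\mathcal M^n$ satisfies*
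$$
Q^{\otimes2}\{\Delta_n>D\}\le\frac1{k-1}-\tau,
$$
*then $k$ independent samples from $Q$ have all pairwise distortions at most $D$ with probability at least $c(k,\tau)$.*

*Proof.* Call this probability $t$. Choose $N\ge k$ with $1/(N-1)\le\tau/2$. Draw $N$ independent samples, and join two indices when their distortion is at most $D$.

By Turán's theorem [11], a graph on $N$ vertices with no $k$-clique has at most $(1-\frac1{k-1})N^2/2$ edges. Its edge density is then at most $1-\frac1{k-1}+\frac\tau2$. Our graph contains a $k$-clique with probability at most $\binom Nk t$. Taking the expected edge density gives
$$
1-\frac1{k-1}+\tau\le1-\frac1{k-1}+\frac\tau2+\binom Nk t .
$$
Thus $t\ge\tau/\big(2\binom Nk\big)$. ∎

**Step C: Pairwise close samples require rate $\mathsf R_k$.**

**Lemma 3.** *Let $k\ge2$ and $\rho<\mathsf R_k(D)$. For any sequence of codes, draw $X_1^n,\ldots,X_k^n$ conditionally independently from $P_{X^n|E}$. Then*
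$$
p_n:=\Pr\{\ell(E)\le n\rho,\ \Delta_n(X_i^n,X_j^n)\le D\text{ for all }i\ne j\}\longrightarrow0 .
$$

*Proof.* Suppose not. Then $s=\log(1/p_n)$ is bounded along a subsequence. Let $\tilde P$ be the joint law conditioned on the displayed event. All expectations in this proof refer to $\tilde P$.

The divergence of $\tilde P$ from the original law is $s$. Under the original law, each $X_i^n$ has law $P^{\otimes n}$, and these sequences are independent given $E$. Data processing and the chain rule therefore give
$$
D_{\rm KL}(\tilde P_{X_i^n}\|P^{\otimes n})\le s,\qquad
\mathbb ED_{\rm KL}\Big(\tilde P_{X_1^n\cdots X_k^n|E}\,\Big\|\,\bigotimes_i\tilde P_{X_i^n|E}\Big)\le s .\tag{6}
$$
By Kraft's inequality, $E$ takes at most $2^{n\rho}$ values under $\tilde P$. It follows that
$$
W_i:=\mathbb ED_{\rm KL}(\tilde P_{X_i^n|E}\|P^{\otimes n})=I_{\tilde P}(X_i^n;E)+D_{\rm KL}(\tilde P_{X_i^n}\|P^{\otimes n})\le n\rho+s,\tag{7}
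$$
$$
W:=\mathbb ED_{\rm KL}(\tilde P_{X_1^n\cdots X_k^n|E}\|P^{\otimes nk})\le\sum_iW_i+s .\tag{8}
$$

Let $\Pi_t$ be the conditional law of $(X_{1,t},\ldots,X_{k,t})$ given $(E,X_1^{t-1},\ldots,X_k^{t-1})$, and let $Q_{1,t},\ldots,Q_{k,t}$ be its marginals. The chain rule in $t$ gives
$$
W=\sum_t\mathbb ED_{\rm KL}\Big(\Pi_t\,\Big\|\,\bigotimes_iQ_{i,t}\Big)+\sum_{i}\sum_t\mathbb ED_{\rm KL}(Q_{i,t}\|P).\tag{9}
$$
The chain rule for $W_i$ conditions only on $(E,X_i^{t-1})$. By convexity of divergence, further conditioning cannot decrease its terms, so
$$
W_i\le\sum_t\mathbb ED_{\rm KL}(Q_{i,t}\|P).\tag{10}
$$
Let $T$ be an independent uniform time index. Combining (7)–(10) yields
$$
\mathbb ED_{\rm KL}\Big(\Pi_T\,\Big\|\,\bigotimes_iQ_{i,T}\Big)\le\frac sn,\qquad
\frac1k\sum_i\mathbb ED_{\rm KL}(Q_{i,T}\|P)\le\rho+\frac{2s}n .\tag{11}
$$

The measure $\mathbb EQ_{i,T}$ is the average one-symbol marginal of $\tilde P_{X_i^n}$. By (6), superadditivity and convexity, its divergence from $P$ is at most $s/n$. Hence it converges to $P$.

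Under $\tilde P$ we have $\Delta_n(X_i^n,X_j^n)\le D$ for $i\neq j$. The first bound in (11), Pinsker's inequality and Jensen's inequality then give
$$
\mathbb E\langle Q_{i,T},Q_{j,T}\rangle\le D+\sqrt{s/n}.
$$
Lemma 1(b) now implies $\mathsf R_k(D)\le\rho$, a contradiction. ∎

**Step D: Converse.**

Fix a sequence of codes and $\tau>0$. Let $\eta(e)$ be the failure probability given $E=e$, and put
$$
K=\Big\lceil\frac1{\eta(E)+\tau}\Big\rceil\in\{1,\ldots,\lceil1/\tau\rceil\}.
$$
Then
$$
\mathbb E[1/K]\le\epsilon_n+\tau .\tag{12}
$$

Given $E$, the source and the output are two independent samples from the posterior. On the event $K=k\ge2$ we have $\eta(E)<\frac1{k-1}-\tau$, so Lemma 2 applies to that posterior. Lemma 3 with $\rho=\mathsf R_k(D)-\tau$ then gives
$$
c(k,\tau)\Pr\{K=k,\ \ell(E)\le n(\mathsf R_k(D)-\tau)\}\le p_n\to0 .
$$
For $k=1$ the event is empty. Summing over the finitely many values of $K$, we obtain
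$$
\Pr\{\ell(E)\le n(\mathsf R_K(D)-\tau)\}\to0 .\tag{13}
$$

Suppose the codes have fixed-length rate $R<\mathsf R_k(D)$. For $\tau<\mathsf R_k(D)-R$, relation (13) gives $\Pr\{K\ge k\}\to0$. Using (12) and letting $\tau\downarrow0$, we find
$$
\liminf_{n\to\infty}\epsilon_n\ge\frac1{k-1}.\tag{14}
$$
For $k=\lceil1/\epsilon\rceil$ the right side exceeds $\epsilon$, which proves (1). Since $\mathsf R_{\rm B}(D,0)\ge\mathsf R_k(D)$ for every $k$, Proposition 1(a) completes the case $\epsilon=0$.

Let $F(\epsilon)$ be the right side of (2). It is finite, convex and nonincreasing on $(0,\infty)$, and hence continuous. By (12) and (13),
$$
\frac1n\mathbb E\,\ell(E)\ge\mathbb E\,\mathsf R_K(D)-\tau-o(1)\ge F(\epsilon_n+\tau)-\tau-o(1).
$$
Letting $n\to\infty$ and then $\tau\downarrow0$ proves (2). ∎

*Proof of Corollary 1.* Given $(X^n,E)$, the $L$ samples fail independently with a common probability. By Jensen's inequality, they all fail with probability at least $\epsilon_n^L$. Relation (14), with $k+1$ in place of $k$, gives the lower bound $k^{-L}$.

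The upper bound is trivial for $k=1$. For $k\ge2$, use the code of Step A at a rate between $\mathsf R_k(D)$ and $R$. By (5), the joint law with $L$ samples is within $(2L+1)\vartheta_n$ of its counterpart under $\Gamma$. Under $\Gamma$, outside an event of vanishing mean probability, all samples fail only if all their labels equal $J$. That event has probability $k^{-L}$. ∎

## Appendix B: Proof of Proposition 1

Let $k\ge2$ and take a feasible tuple with finite value $\rho$. Put
$$
\bar Q=\frac1k\sum_iQ_i,\qquad \delta_i=Q_i-\bar Q,\qquad \gamma=\frac1k\sum_i\mathbb ED_{\rm KL}(Q_i\|\bar Q).
$$
Then $\mathbb E\bar Q=P$ and $\mathbb ED_{\rm KL}(\bar Q\|P)=\rho-\gamma$. Since $\sum_i\delta_i=0$, expanding the bilinear form gives
$$
\langle\bar Q,\bar Q\rangle=\frac1{k(k-1)}\Big(\sum_{i\ne j}\langle Q_i,Q_j\rangle+\sum_i\langle\delta_i,\delta_i\rangle\Big).\tag{15}
$$
Under the hypothesis of (c), this shows that $\bar Q$ is feasible for $\mathsf R_\infty(D)$, which proves (c).

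In general, $\delta_i$ has mass zero and $|\Delta-\frac12|\le\frac12$. Pinsker's inequality gives
$$
\langle\delta_i,\delta_i\rangle\le\tfrac12\|\delta_i\|_1^2\le(\ln2)\,D_{\rm KL}(Q_i\|\bar Q).
$$
Substituting in (15), we obtain
$$
\rho\ge\gamma+\mathsf R_\infty\Big(D+\frac{\gamma\ln2}{k-1}\Big).\tag{16}
$$
For nearly optimal tuples, $0\le\gamma\le\rho\le\mathsf R_\infty(D)+1$. Right-continuity of $\mathsf R_\infty$ then gives (a). For (b), convexity gives $\mathsf R_\infty(D+t)\ge\mathsf R_\infty(D)-\lambda t$. Hence (16) implies $\rho\ge\mathsf R_\infty(D)$ whenever $k-1\ge\lambda\ln2$. ∎

## Appendix C: Proof of Theorem 2

**Step A: A lower bound from a weight.**

Let $w\ge1$ be $P$-integrable. If $Q$ is supported on $A$ and has finite divergence from $P$, Jensen's inequality gives
$$
D_{\rm KL}(Q\|P)\ge\int\log w\,dQ-\log\int_Aw\,dP .
$$
Apply this to the measures $Q_i$ of a feasible tuple. Their supports are mutually close, as observed in Section IV-A. Averaging over $i$, using concavity of the logarithm, and taking expectations gives
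$$
R_k(r)\ge\int\log w\,dP\quad\text{if}\quad\frac1k\sum_i\int_{A_i}w\,dP\le1\ \text{ for all mutually close }A_1,\ldots,A_k .\tag{17}
$$
For $R(r)=R_\infty(r)$, the supports coincide and have diameter at most $r$. Therefore
$$
R(r)\ge\int\log w\,dP\quad\text{if}\quad\beta_r(wP)\le1 .\tag{18}
$$

**Step B: An optimal weight for $R(r)$.**

Let $\overline{\rm VP}_r$ be the $L^1(P)$-closure of the convex hull of the indicators of nonempty Borel sets of diameter at most $r$. By [1, Theorem 3], the functional $-\int\log\alpha\,dP$ attains a finite minimum on $\overline{\rm VP}_r$, and this minimum is at least $R(r)$. Let $\alpha$ be a minimizer and put $w=1/\alpha\ge1$.

If $A$ is a nonempty Borel set of diameter at most $r$, then $(1-t)\alpha+t\mathbf 1_A\in\overline{\rm VP}_r$ for $0<t<1$. Minimality gives
$$
\int\log\Big(1+\frac t{1-t}\,w\mathbf 1_A\Big)dP\le-\log(1-t).
$$
Dividing by $t$ and applying Fatou's lemma as $t\downarrow0$ yields $\int_Aw\,dP\le1$. Since finitely many such sets cover $\mathcal M$, the measure $m=wP$ is finite. We have shown that
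$$
\beta_r(m)\le1,\qquad\int\log w\,dP\ge R(r).\tag{19}
$$

**Step C: Proof of part (a).**

The upper bound is Lemma 1(a). For the lower bound, let $A_1,\ldots,A_k$ be mutually close. Let $C$ be the set of points belonging to at least two of them. The sets $S_i=A_i\setminus C$ are disjoint. Write $S$ for their union.

Each $S_i$ lies in $B_r(c)$ for any $c\in A_j$ with $j\ne i$. For any $\eta>0$, Definition 3 therefore gives a Borel set $G_i\subseteq S_i$ of diameter at most $r$ with
$$
m(G_i)\ge m(S_i)/\chi_r-\eta .
$$
(If $m(S_i)=0$, take $G_i$ empty.)

The set $C\cup G_1\cup\cdots\cup G_k$ has diameter at most $r$. Indeed, points of different $G_i$ are within $r$ of each other. A point of $C$ is within $r$ of every point of every $A_j$, because it belongs to some $A_i$ with $i\ne j$. Applying (19) and letting $\eta\downarrow0$ gives
$$
m(C)+\frac{m(S)}{\chi_r}\le1 .\tag{20}
$$

Put $s=s_k\in(0,1]$, so that $1/k\le\chi_r^{-s}$. Using $x^s\le sx+1-s$ and (20), we obtain
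$$
\begin{aligned}
\frac1k\sum_i\int_{A_i}w^s\,dP
&\le\int_Cw^s\,dP+\int_S\Big(\frac w{\chi_r}\Big)^sdP\\
&\le s\Big(m(C)+\frac{m(S)}{\chi_r}\Big)+(1-s)P(C\cup S)\le1 .
\end{aligned}
$$
Thus (17) applies to $w^s$. Together with (19), it gives
$$
R_k(r)\ge s\int\log w\,dP\ge s_kR(r).
$$

**Step D: Proof of part (b).**

Choose $\mu$ on $B_r(c)$ as in Definition 3, with $b=\beta_r(\mu)<1$ close to $1/\chi_r$. The functional $\beta_r$ is 1-Lipschitz in total variation, and geodesic spheres are null. We may therefore take $\mu$ to have a smooth density supported in $B_{r-2a}(c)$, for some $0<a<r/4$.

Let $\nu$ be a probability measure with a smooth density supported in $B_a(c)$. A sample from $\nu$ is at distance less than $r$ from any sample of $\nu$ or $\mu$. Let $\omega$ be the uniform law on $\mathcal M$. For $p,\zeta\in(0,1)$, define
$$
P=(1-\zeta)\big[(1-p)\nu+p\mu\big]+\zeta\omega .
$$
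This source has a smooth positive density.

To bound $R(r)$ from below, let $f\in[0,1]$ be the density of $(1-\zeta)p\mu$ with respect to $P$, and put $w=1-f+f/b$. Then
$$
wP=(1-\zeta)\big[(1-p)\nu+(p/b)\mu\big]+\zeta\omega,
$$
so $\beta_r(wP)\le1$. By concavity, $\log w\ge f\log(1/b)$. Hence (18) gives
$$
R(r)\ge(1-\zeta)\,p\log(1/b).\tag{21}
$$

To bound $R_k(r)$ from above when $kp\le1$, fix a partition of $\mathcal M$ into $N$ cells of diameter less than $r$. Define $U$ by two cases, drawing the $X_i$ conditionally independently in each.

- With probability $1-\zeta$, let $U$ be uniform on $\{1,\ldots,k\}$. Draw $X_U$ from $(1-kp)\nu+kp\mu$, and every other $X_i$ from $\nu$.
- With probability $\zeta$, let $U$ be a cell chosen according to $\omega$. Draw every $X_i$ from $\omega$ conditioned on that cell.

Each $X_i$ has law $P$, and all pairwise distances are less than $r$. In the first case, $X_i$ depends on $U$ only through the binary choice between $\nu$ and $\mu$. The mutual information between that choice and $U$ is $h(p)-h(kp)/k$. The chain rule and data processing now give
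$$
R_k(r)\le h(p)-\frac{h(kp)}k+h(\zeta)+\zeta\log N .\tag{22}
$$

As $p\downarrow0$, we have $h(p)-h(kp)/k=p\log k+O(p^2)$. Choose $b$ close to $1/\chi_r$, then $p$ small, and then $\zeta$ small. By (21) and (22), $R_k(r)/R(r)\le s_k+\eta$ for the finitely many $k$ with $2\le k<\chi_r$. For $k\ge\chi_r$ the ratio equals 1 by part (a).

The numbers $s_2,\ldots,s_{\lceil\chi_r\rceil}$ are positive and strictly increasing. Part (a) therefore gives the strict inequalities when $\eta$ is small. Formula (3) follows from Theorem 1. Taking $k=2$ and $p=1/2$ in (21) and (22) gives the bounds in Remark 1. ∎

## Appendix D: Proof of Theorem 3

Write $\theta=\theta_\kappa(r)$, and note that $\theta\le\pi/4$.

**Step A: Lower curvature bound.**

In the model plane, an equilateral triangle of side $r$ has diameter $r$. To see this, note that balls of radius $r$ are convex when $\kappa r^2\le\pi^2/4$. The ball about each vertex therefore contains the triangle. So the ball about any point of the triangle contains all three vertices, and hence the whole triangle.

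Fix $c\in\mathcal M$. For a unit vector $v\in T_c\mathcal M$, define the compact sector
$$
A_v=\{\exp_c(t\xi):\ 0\le t\le r,\ |\xi|=1,\ \angle(\xi,v)\le\theta,\ d_g(c,\exp_c(t\xi))=t\}.
$$
Any two of its points are joined to $c$ by minimizing geodesics of length at most $r$ that meet at an angle at most $2\theta$. Toponogov's theorem [18] bounds their distance by the distance between the endpoints of the model hinge with the same side lengths and angle. Opening that hinge to angle $2\theta$ cannot decrease the distance, and it places both endpoints in the equilateral triangle. Thus $\operatorname{diam}A_v\le r$.

If $v$ is uniform, each point of $B_r(c)$ belongs to $A_v$ with probability at least $\sigma_d(\theta)$. Every probability measure $\mu$ on $B_r(c)$ therefore satisfies
$$
\beta_r(\mu)\ge\mathbb E\,\mu(A_v)\ge\sigma_d(\theta).
$$
This proves (a).

**Step B: Upper curvature bound.**

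Use normal coordinates to map $B_{3r/2}(c)$ into the $d$-dimensional model space of curvature $\kappa$. By Rauch's comparison theorem [18], this map does not increase the lengths of curves. When $\kappa>0$, the required condition $3r/2<\pi/\sqrt\kappa$ follows from $\kappa r^2\le\pi^2/4$.

A minimizing geodesic of length at most $r$ between points of $B_r(c)$ stays in $B_{3r/2}(c)$. The images of its endpoints are therefore also within distance $r$.

For small $a>0$, let $\mu$ be the law of $\exp_c(t\xi)$, where $t$ is uniform on $[r-a,r]$ and $\xi$ is an independent uniform unit vector. Then $\mu\ll V_g$. Suppose that two points in its support, with directions $\xi$ and $\xi'$, are within distance $r$. The model points at radius exactly $r$ in those directions are then within $r+2a$. Since the model distance is continuous and strictly increasing in the angle,
$$
\angle(\xi,\xi')\le2\theta_a,\qquad\text{where }\theta_a\to\theta\text{ as }a\downarrow0 .
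$$

For $d\ge3$, the spherical isodiametric inequality [19] states that a subset of $\mathbb S^{d-1}$ of diameter at most $2\theta_a<\pi$ has normalized measure at most $\sigma_d(\theta_a)$. The same bound holds for $d=2$ and small $a$, because a subset of the circle of diameter at most $2\theta_a<2\pi/3$ lies in an arc of length $2\theta_a$. Hence $\beta_r(\mu)\le\sigma_d(\theta_a)$. Letting $a\downarrow0$ proves (b).

Finally, a closed manifold has bounded sectional curvature and positive injectivity radius. Both bounds therefore apply for small $r$, each with a fixed value of $\kappa$. Since $\theta_\kappa(r)\to\pi/6$ for every $\kappa$, the limit (4) follows. ∎
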